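# Exact Finite Markovian Embeddings of Nondegenerate Open Quantum Dynamics

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask when the evolution of a finite-dimensional open quantum system is exactly, for all times, the marginal of a time-independent Lindblad equation on the system and a finite-dimensional bath. An obvious requirement is that the evolution admit a finite *linear* model. We answer the question for nondegenerate evolutions, whose Choi matrix is bounded below by $c\min(t,1)^w$ on the $*$-algebra generated by their Kraus operators. If $w\le3$, a finite linear model is sufficient. This exponent is optimal: at $w=4$ there is a qubit evolution with a finite linear model and no embedding. For arbitrary $w$, an embedding exists if and only if there is a finite linear model and the first $w-1$ derivatives at $t=0$ pass an explicit semidefinite test. The test is automatically passed if the evolution comes from a possibly infinite-dimensional environment with a bounded Lindblad generator, or with a Hamiltonian whose initial moment of order $2w$ is finite. Examples show that nondegeneracy cannot be dropped, and that the bath dimension is not bounded in terms of the sizes of the system and of the linear model alone.

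## 1 Introduction

### 1.1 Context and motivation

Non-Markovian quantum dynamics are often represented by finitely many linear differential equations for auxiliary variables. Krylov projections, rational memory kernels and truncated hierarchical equations [1] all have this form. The auxiliary variables need not form a density operator, and their evolution need not be completely positive. Such a model can be integrated on a classical computer, but it does not specify a quantum system that could be built or simulated directly.

Grigoletto, Tao, Ticozzi and Viola [2] make this distinction central to exact model reduction. They obtain minimal linear models from Krylov operator spaces, and Lindblad models by enlarging those spaces to operator algebras. The second step takes place inside a given finite-dimensional Lindblad model. They list infinite-dimensional systems as a direction for future work, and note that it is open how complete positivity and trace preservation appear in a Krylov representation.

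This raises a question about the linear model itself: *if a finite linear model produces a quantum channel at every time, is it the input-output behavior of some finite Lindblad model?*

**Key advances.** We answer this question for dynamical maps whose Choi matrix is positive definite, on the algebra of their Kraus operators, at all positive times and uniformly at infinity. In this class, the only obstruction lies in finitely many derivatives at $t=0$, and a semidefinite program detects it. There is no obstruction when the smallest Choi eigenvalue grows at least like $t^3$. No condition on the poles is needed, so Jordan blocks and undamped incommensurate oscillations are allowed.

**Related work.** The classical counterparts are O'Cinneide's characterization of phase-type distributions [3] and the positive realization theorem [4]. Both require a dominant real pole. For quantum processes observed repeatedly in discrete time, the realization problem was studied in [5], and finite linear memory is known to be insufficient [6].

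Markovian embeddings are available for special families, including collisional models [7]. Pseudomode theory [8, 9, 10] treats Gaussian baths, for which physical rational correlation functions are realized by finitely many damped modes (see [11] and its references). That theory starts from a bath correlation function, and each bosonic mode is infinite-dimensional. Finite dilations with *time-dependent* Hamiltonians are constructed in [12, 13]. Approximate Lindblad reductions are developed in [14].

Khan [15] stores stable linear dynamics in the coherences of a Lindblad model and decodes them by a linear map, which need not be positive. We use that device in one step of our proof. In our problem the read-out must be a partial trace.

### 1.2 Structure and summary of main results

Section 2 defines the problem and states the results. For evolutions that are nondegenerate with exponent $w$, they are as follows.

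- *Characterization.* A finite embedding exists exactly when a finite linear model exists and a finite set of moment conditions is feasible (Theorem 1).
- *Sharp threshold.* The moment conditions can be omitted for $w\le3$, but not for $w=4$ (Theorem 2).
- *Infinite environments.* Under a boundedness or moment assumption, an infinite environment can be replaced exactly by a finite one whenever a finite linear model exists (Corollary 1).

Section 3 constructs finite clocks that generate prescribed curves in a convex set. Section 4 uses them to turn a suitable short-time model into an exact one. Section 5 builds the short-time models, with one technical proof deferred to Appendix A. Section 6 gives applications and counterexamples, and Section 7 concludes.

## 2 Dynamical maps and their realizations

### 2.1 Dynamical setting and problem statement

Let $\dim\mathcal H_S=d<\infty$. A *channel* is a completely positive, trace-preserving map. A *dynamical map* is a family $\{\Lambda_t\}_{t\ge0}$ of channels on $\mathfrak B(\mathcal H_S)$ with $\Lambda_0=\mathcal I$, the identity map.

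We say that $\Lambda$ has *finite linear order* if $\Lambda_t=\mathcal O_Le^{t\mathcal F}\mathcal R_L$ for linear maps factoring through a finite-dimensional vector space. Equivalently, the entries of $\Lambda_t$ belong to the ring $\mathscr E$ of exponential polynomials $\sum_kp_k(t)e^{\lambda_kt}$ that are bounded on $[0,\infty)$. Every element of $\mathscr E$ is a trigonometric polynomial plus exponentially decaying terms.

**Problem 1 (Finite Markovian embedding).** *Given $\Lambda$, decide whether there are a finite-dimensional space $\mathcal H_B$, a state $\sigma$ on it, and a Lindblad generator $\mathcal L$ on $\mathcal H_S\otimes\mathcal H_B$ such that*
$$\Lambda_t(\rho)=\operatorname{tr}_B\,e^{t\mathcal L}(\rho\otimes\sigma)\qquad\text{for all }\rho\text{ and all }t\ge0. \tag{1}$$

We call (1) a *finite embedding*. It clearly requires finite linear order.

After purifying $\sigma$, an embedding is specified by a *model* $(A,\{J_k\}_{k=1}^q,\iota)$. Here $\iota\psi=\psi\otimes e$ for a unit vector $e$, and the drift $A$ and noise operators $J_k$ satisfy
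$$\mathcal L(\rho)=A\rho+\rho A^\dagger+\sum_kJ_k\rho J_k^\dagger,\qquad A+A^\dagger+\sum_kJ_k^\dagger J_k=0. \tag{2}$$
We write $X\cdot Y^\dagger$ for the map $\rho\mapsto X\rho Y^\dagger$, and $\operatorname{tr}_{\rm env}$ for the trace over everything except $\mathcal H_S$.

### 2.2 Algebras and nondegeneracy

Fix a unital $*$-algebra $\mathscr A\subseteq\mathfrak B(\mathcal H_S)$ containing the Kraus operators of every $\Lambda_t$. The main case is $\mathscr A=\mathfrak B(\mathcal H_S)$. Smaller algebras cover strong symmetries, such as those of pure dephasing.

An operator $X:\mathcal H_S\otimes\mathcal H_B\to\mathcal H_S\otimes\mathcal H_{B'}$ is an *$\mathscr A$-operator* if its components $\langle b'|X|b\rangle$ lie in $\mathscr A$. Equivalently, it intertwines the actions of the commutant $\mathscr A'$. An *$\mathscr A$-model* is a model made of $\mathscr A$-operators, so every unitary in $\mathscr A'$ is a strong symmetry of it.

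An *$\mathscr A$-map* is a linear combination of maps $X\cdot Y^\dagger$ with $\mathscr A$-operators $X,Y$. Its Choi matrix is defined linearly by
$$C[X\cdot Y^\dagger]=|X\rangle\!\rangle\langle\!\langle Y|,$$
and acts on the Hilbert–Schmidt space of $\mathscr A$-operators.

Products, adjoints, inverses, square roots and range projections of $\mathscr A$-operators are $\mathscr A$-operators. Compositions and inverses of $\mathscr A$-maps are $\mathscr A$-maps. We use these facts without comment.

An $\mathscr A$-channel with positive definite Choi matrix is an interior point of the set of $\mathscr A$-channels, within the affine space of Hermiticity- and trace-preserving $\mathscr A$-maps. If $\mathcal O$ is an $\mathscr A$-channel with output $\mathcal H_S$, there is $\kappa>0$ such that every $\mathscr A$-map $\Phi$ on $\mathfrak B(\mathcal H_S)$ satisfies
$$C[\Phi]\ge\epsilon>0\quad\Longrightarrow\quad C[\Phi\mathcal O]\ge\kappa\epsilon. \tag{3}$$
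Indeed, if $O_i$ are Kraus operators of $\mathcal O$, the identity $X=\sum_i(XO_i^\dagger)O_i$ shows that the spaces $\mathscr AO_i$ span all $\mathscr A$-operators.

**Definition 1.** *Let $w\ge1$ be an integer. The dynamical map $\Lambda$ is $w$-nondegenerate (on $\mathscr A$) if, for some $c>0$,*
$$C(t)\equiv C[\Lambda_t]\ \ge\ c\min(t,1)^w\qquad\text{for all }t\ge0 .$$

The condition weakens as $w$ grows. For finite linear order, analyticity shows that it holds for some $w$ exactly when the smallest eigenvalue of $C(t)$ is positive for $t>0$ and has positive limit inferior at infinity.

### 2.3 The embedding theorems

Let $u,v$ range over words of length at most $w$ in two letters $\mathsf a,\mathsf j$, including the empty word $\emptyset$. The *moment conditions of level $w$* ask for $\mathscr A$-maps $M_{u,v}$ on $\mathfrak B(\mathcal H_S)$ with the following properties.

- **(M1)** The block matrix $\big(C[M_{u,v}]\big)_{u,v}$ is positive semidefinite.
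- **(M2)** $\operatorname{tr}\circ\,(M_{\mathsf au,v}+M_{u,\mathsf av}+M_{\mathsf ju,\mathsf jv})=0$ whenever $|u|,|v|<w$.
- **(M3)** $\Lambda^{(n)}_0=M\big[(\mathsf a\otimes\emptyset+\emptyset\otimes\mathsf a+\mathsf j\otimes\mathsf j)^n\big]$ for $0\le n<w$.

In (M3), $\Lambda_0^{(n)}$ is the $n$th derivative at zero. The power is expanded by concatenating words, and $M[u\otimes v]=M_{u,v}$. This is a semidefinite feasibility problem of size $(2^{w+1}-1)\dim\mathscr A$, in the style of the moment matrices of [16].

**Theorem 1 (Characterization).** *For a $w$-nondegenerate dynamical map $\Lambda$, the following are equivalent.*

- *(a) $\Lambda$ has a finite embedding.*
- *(b) $\Lambda$ has finite linear order, and the moment conditions of level $w$ are feasible.*
- *(c) $\Lambda$ has finite linear order, and some $\mathscr A$-model has dynamical map $\Lambda_t+O(t^w)$ as $t\to0$.*
- *(d) $\Lambda$ is the dynamical map of an $\mathscr A$-model.*

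**Theorem 2 (Threshold).** *A $3$-nondegenerate dynamical map has a finite embedding if and only if it has finite linear order. For every $d\ge2$, there is a dynamical map of finite linear order, $4$-nondegenerate on $\mathfrak B(\mathcal H_S)$, that has no finite embedding.*

**Corollary 1 (Infinite environments).** *Let $\Lambda$ be $w$-nondegenerate and of the form (1) with a separable $\mathcal H_B$. Suppose that either $\mathcal L$ is a bounded Lindblad generator, or the joint evolution is generated by a self-adjoint Hamiltonian $H$ with $\operatorname{tr}[H^{2w}(\mathbb 1\otimes\sigma)]<\infty$. Then $\Lambda$ has a finite embedding if and only if it has finite linear order.*

In the proofs we may use arbitrary channels for preparation and read-out.

**Lemma 1.** *Let $\mathcal L$ be a finite-dimensional Lindblad generator made of $\mathscr A$-operators. Let $\mathcal R,\mathcal O$ be $\mathscr A$-channels with $\mathcal O\mathcal R=\mathcal I$. Then $\mathcal Oe^{t\mathcal L}\mathcal R$ is the dynamical map of an $\mathscr A$-model.*

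*Proof.* Let $V$ and $W$ be Stinespring isometries of $\mathcal R$ and $\mathcal O$. The isometry $(W\otimes\mathbb 1)V$ dilates $\mathcal I$, so it has the form $\psi\mapsto\psi\otimes e$. Take it as $\iota$, with drift $WAW^\dagger\otimes\mathbb 1$ and noise operators $WJ_kW^\dagger\otimes\mathbb 1$. ∎

## 3 Clock-based realizations

Let $\mathscr C\subseteq\mathbb R^n$ be convex. A *clock* consists of a finite-dimensional Lindblad generator $\mathcal L_c$, a state $\sigma_c$, a finite POVM $\{E_i\}$, and outputs $x_i\in\mathscr C$. It *generates* the curve
$$t\longmapsto\sum_i\operatorname{tr}\big[E_i\,e^{t\mathcal L_c}(\sigma_c)\big]\,x_i .$$

**Proposition 1.** *Let $x(t)$ have coordinates in $\mathscr E$. Assume that:*

- *(i) $x(0)\in\mathscr C$ and $x(t)=x(0)+t^wv+O(t^{w+1})$, where $x(0)+sv$ is interior to $\mathscr C$ for some $s>0$;*
- *(ii) for each $\delta>0$, the distance from $x(t)$ to the complement of $\mathscr C$ has a positive lower bound on $[\delta,\infty)$.*

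*Then some clock generates $x$.*

*Proof.* Translate so that $0$ is interior to $\mathscr C$. Let $\mathscr V$ be the space of $\mathbb R^n$-valued exponential polynomials with the exponents of $x$, each with at most the polynomial degree it has in $x$. This space is finite-dimensional, consists of bounded functions, and is invariant under $\partial=d/dt$.

Let $\mathscr G\subseteq\mathscr V$ be the set of curves generated by clocks. It is invariant under forward time shifts, and direct sums of clocks show that it is convex.

*Step 1: $0$ is interior to $\mathscr G$.* We use the coherence encoding of [15]. The semigroup $e^{t\partial}$ is bounded, so the complexification $\mathscr V_{\mathbb C}$ has an inner product for which
$$-(\partial+\partial^\dagger)=\sum_k|l_k\rangle\langle l_k|\ge0.$$
On $\mathbb C|0\rangle\oplus\mathscr V_{\mathbb C}$, take drift $0\oplus\partial$ and noise operators $|0\rangle\langle l_k|$. For $y\in\mathscr V$ with $\|y\|\le1$, start from
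$$\tfrac12(|0\rangle+|y\rangle)(\langle0|+\langle y|)+\tfrac12(1-\|y\|^2)|0\rangle\langle0| .$$
Its coherence block at time $t$ is $\frac12|e^{t\partial}y\rangle\langle0|$. Hence the $i$th coordinate of $y(t)$ is the expectation of a Hermitian operator $B_i$ that does not depend on $y$.

Take $b\ge\max_i\|B_i\|$, and measure the POVM $(\mathbb 1\pm B_i/b)/2n$. Use as outputs $\pm r$ times the $i$th basis vector, with $r>0$ small enough that they lie in $\mathscr C$. This clock generates $ry/(nb)$.

*Step 2: $x(T+\cdot)$ is interior to $\mathscr G$ for large $T$.* Write the nondecaying part of $x$ as $x_{\rm p}(t)=g(t\omega)$. Here $g$ is a trigonometric polynomial on a torus $\mathbb T^k$, and the entries of $\omega$ are rationally independent. By Kronecker's theorem and (ii), the compact set $g(\mathbb T^k)$ lies in the interior of $\mathscr C$. Thus $h=(1+\epsilon)g$ takes values in $\mathscr C$ for some $\epsilon>0$.

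We use covariant phase measurements; see [17] for a related approximation result. A diagonal Hamiltonian moves the state
$$|\theta\rangle=M^{-k/2}\sum_{\nu\in\{0,\dots,M-1\}^k}e^{i\nu\cdot\theta}|\nu\rangle$$
along $\theta=t\omega$. Measure the POVM $(M/L)^k|\theta\rangle\langle\theta|$ on a uniform grid of $L^k$ points, and output $h(\theta)$. For large $L$ the grid sums equal the corresponding integrals, so the clock generates the Fejér mean of $h$ at $t\omega$.

These means lie in $\mathscr V$ and converge to $(1+\epsilon)x_{\rm p}$ as $M\to\infty$. By convexity and Step 1, $(1+\epsilon/2)x_{\rm p}\in\mathscr G$. It follows that $\mathscr G$ contains balls of one fixed radius around all forward shifts of $x_{\rm p}$. Since $x-x_{\rm p}$ decays, the claim holds.

*Step 3: the initial segment.* We use uniformization, as in classical positive realization [3, 4]. Put
$$y_k=(1+\partial/N)^kx\in\mathscr V,\qquad K=\lfloor NT\rfloor .$$
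Euler's method converges uniformly on $[0,T]$, so $y_K\in\mathscr G$ for large $N$. Using (i) and $\binom kj\le\binom kw k^{j-w}/(j-w)!$ for $j\ge w$, we obtain
$$y_k(0)=x(0)+w!\binom kwN^{-w}\big(v+O(k/N)\big),\qquad k\le N.$$
Therefore $y_k(0)\in\mathscr C$ for $k/N\le\delta$, with $\delta>0$ independent of $N$. For $\delta\le k/N\le T$, the same holds for large $N$ by (ii).

Adjoin states $|0\rangle,\dots,|K-1\rangle$ to a clock generating $y_K$. State $|k\rangle$ has output $y_k(0)$ and jumps to $|k+1\rangle$ at rate $N$. The last jump prepares the initial state of the clock for $y_K$. The curves $z_k$ generated from $|k\rangle$ obey
$$\dot z_k=N(z_{k+1}-z_k),\qquad z_k(0)=y_k(0),\qquad z_K=y_K .$$
The curves $y_k$ obey the same equations. Hence $z_0=y_0=x$. ∎

## 4 From short times to all times

In general $\Lambda$ itself does not satisfy hypothesis (i), because it can leave $\mathcal I$ tangentially to the boundary of the set of channels. We therefore run a short-time model first, and apply Proposition 1 to its *read-out*. For this to work, the short-time model must retain almost all information about the input.

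### 4.1 Recording the jumps

Given a model, put $\mathcal H_m=\mathcal H_S\otimes\mathcal H_B\otimes(\mathbb C^q)^{\otimes m}$ and $J=\sum_kJ_k\otimes|k\rangle:\mathcal H_m\to\mathcal H_{m+1}$. The *amplitudes* of the model are
$$X_m(\tau_0,\dots,\tau_m)=e^{\tau_mA}J\cdots Je^{\tau_0A}\iota .$$
By the Dyson expansion, its dynamical map is
$$\sum_{m\ge0}\int_{\Delta_m(t)}\operatorname{tr}_{\rm env}\big(X_m\cdot X_m^\dagger\big),\qquad \Delta_m(t)=\Big\{\tau_i\ge0,\ \sum_i\tau_i=t\Big\}, \tag{4}$$
with measure $d\tau_1\cdots d\tau_m$.

The *recorded model of depth $n$* acts on $\bigoplus_{m\le n}\mathcal H_m$. It has drift $A$ and the single noise operator $J$ on the sectors $m<n$, and both vanish on $\mathcal H_n$.

Let $\mathcal R_t(\rho)$ be its state at time $t$, starting from $\iota\rho\iota^\dagger$. This state is block diagonal. Its block $m<n$ is $\int_{\Delta_m(t)}X_m\rho X_m^\dagger$, and its last block has trace at most $(\|J\|^2t)^n/n!$. We write $\mathcal O_0=\operatorname{tr}_{\rm env}$ on this space.

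**Lemma 2.** *Take an $\mathscr A$-model with dynamical map $\Lambda^1$. Add the noise operator $\sqrt N\,\mathbb 1$ and replace $A$ by $A-N/2$, which leaves $\mathcal L$ unchanged. For large $N$, the recorded model of depth $N$ has the following properties.*

- *(i) $\|\mathcal O_0\mathcal R_t-\Lambda^1_t\|_\diamond\le2(3t)^N$.*
- *(ii) $\mathcal R_t$ converges exponentially to a limit $\mathcal R_\infty$.*
- *(iii) There are $\mathscr A$-channels $\mathcal D=\mathcal D_N$ with $\sup_{t\ge0}\|\mathcal D\mathcal R_t-\mathcal I\|_\diamond\to0$ as $N\to\infty$.*

*Proof.* Here $A,J$ denote the original operators. Part (i) follows from $((N+\|J\|^2)t)^N/N!\le(3t)^N$. Part (ii) holds because each block $m<N$ is bounded by a polynomial times $e^{-Nt}$.

For (iii), we compare with a discrete dilation of repeated-interaction type [18]. The new jump operator is $\sqrt N\,W$, where $W=\mathbb 1\otimes|0\rangle+N^{-1/2}J$. By (2), $W^\dagger W=\mathbb 1-(A+A^\dagger)/N$. Thus $W(\mathbb 1+A/N)$ is within $O(N^{-2})$ of the isometry $U$ in its polar decomposition, and
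$$U^\dagger W=\mathbb 1-A/N+O(N^{-2}). \tag{5}$$
Put $Z_m=U^m\iota$. Let $\mathcal D$ measure $m$, apply $Z_m^\dagger\cdot Z_m$ on the range of $Z_m$, and apply $\operatorname{tr}_{\rm env}$ on its orthogonal complement.

We have $\mathcal R_t=\mathbb E[X\cdot X^\dagger]$, where the expectation is over a Poisson process of rate $N$, stopped at time $t$ or at its $N$th event. The operator $X$ is the product of $W$ at the events and $e^{\tau A}$ between them, applied to $\iota$.

Let $Y_m(t)=\mathbb E[X;\ m\text{ events}]$ and $Y_{-1}=0$. Then
$$\dot Y_m=(A-N)Y_m+NWY_{m-1}\quad(m<N),\qquad \dot Y_N=NWY_{N-1}.$$
The operator $S(t)=\sum_mZ_m^\dagger Y_m(t)$ satisfies $S(0)=\mathbb 1$ and
$$\dot S=\sum_{m<N}Z_m^\dagger\,(A-N+NU^\dagger W)\,Y_m .$$
By (5), the factor in parentheses is $O(1/N)$. Also,
$$\int_0^\infty\|Y_m\|\,dt\le\frac{\|W\|^m}{N}\le \frac{e^{\|J\|^2/2}}{N}\qquad(m<N).$$
Hence $S(t)=\mathbb 1+O(1/N)$ uniformly in $t$. By Jensen's inequality, the entanglement fidelity of $\mathcal D\mathcal R_t$ is at least $|\operatorname{tr}S(t)/d|^2$. This tends to $1$ uniformly in $t$, which gives (iii). ∎

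### 4.2 Exact extension

We say that an $\mathscr A$-model with dynamical map $\Lambda^1$ *leaves room* for $\Lambda$ if
$$\Lambda_t-\Lambda^1_t=t^w\mathcal M+O(t^{w+1}), \tag{6}$$
where the compression of $C[\mathcal M]$ to the traceless elements of $\mathscr A$ is positive definite. By a Schur complement, $C[\mathcal I+s\mathcal M]$ is then positive definite for small $s>0$.

**Proposition 2.** *Let $\Lambda$ be $w$-nondegenerate and of finite linear order. If some $\mathscr A$-model leaves room for $\Lambda$, then $\Lambda$ is the dynamical map of an $\mathscr A$-model.*

*Proof.* Apply Lemma 2 to that model, with $N>w$.

*Step 1: a continuous read-out.* By (6) and Lemma 2(i), for small $t$,
$$\Theta_t\equiv\Lambda_t(\mathcal O_0\mathcal R_t)^{-1}=\Big(1-\frac{t^w}s\Big)\mathcal I+\frac{t^w}s\big(\mathcal I+s\mathcal M+O(t)\big),$$
with constants independent of $N$. So there are $\delta,c'>0$, independent of $N$, such that $C[\Theta_t]\ge c't^w$ on $[0,2\delta]$.

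Now fix $N$ so large that $\Theta'_t\equiv\Lambda_t(\mathcal D\mathcal R_t)^{-1}$ has a uniformly positive definite Choi matrix on $[\delta,\infty)$. This is possible by nondegeneracy and Lemma 2(iii).

Let $\chi:[0,\infty)\to[0,1]$ be continuous, equal to $1$ on $[0,\delta]$ and to $0$ on $[2\delta,\infty)$. Define
$$\mathcal O^*_t=\chi(t)\,\Theta_t\mathcal O_0+(1-\chi(t))\,\Theta'_t\mathcal D,\qquad a(t)=(1-e^{-t})^w .$$
Each $\mathcal O_t^*$ is an $\mathscr A$-channel. By (3), for some $c''>0$,
$$\mathcal O^*_t\mathcal R_t=\Lambda_t,\qquad C[\mathcal O^*_t]\ge c''a(t),\qquad \mathcal O^*_t=\mathcal O_0+t^w\mathcal M\mathcal O_0+O(t^{w+1}). \tag{7}$$

*Step 2: a left inverse over $\mathscr E$.* Put $\mathcal P_\infty=(\mathcal D\mathcal R_\infty)^{-1}\mathcal D$ and $\mathcal Q_t=\mathcal I-\mathcal P_\infty\mathcal R_t$. Then $\mathcal Q_t$ decays exponentially and $\operatorname{tr}\circ\,\mathcal Q_t=0$. With $\hat{\mathcal L}$ the generator of the recorded model, set
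$$\mathcal P_t=(\mathcal I+\mathcal Q_t+\dots+\mathcal Q_t^{\,l-1})\,\mathcal P_\infty+\mathcal Q_t^{\,l}\,\mathcal O_0\,e^{-t\hat{\mathcal L}} .$$
Since $\mathcal O_0e^{-t\hat{\mathcal L}}\mathcal R_t=\mathcal I$, we have $\mathcal P_t\mathcal R_t=\mathcal I$. For large $l$, the decay of $\mathcal Q_t^{\,l}$ dominates the growth of $e^{-t\hat{\mathcal L}}$. Then $\mathcal P_t$ is a Hermiticity- and trace-preserving $\mathscr A$-map with entries in $\mathscr E$.

*Step 3: a read-out over $\mathscr E$.* The function $(\mathcal O^*_t-\mathcal O_0)/a(t)$ extends continuously to $t=0$. At infinity it differs by $o(1)$ from $\Lambda_t\mathcal P_\infty-\mathcal O_0$, which has entries in $\mathscr E$.

Apply the Weierstrass theorem to the difference, in the variable $e^{-t}$. For each $\epsilon>0$, we obtain Hermiticity- and trace-preserving $\mathscr A$-maps $\mathcal Y_t$, with entries in $\mathscr E$, such that $\|\mathcal Y_t-\mathcal O^*_t\|\le\epsilon a(t)$. Put
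$$\mathcal O_t=\mathcal Y_t+(\Lambda_t-\mathcal Y_t\mathcal R_t)\mathcal P_t .$$
These maps preserve Hermiticity and trace, have entries in $\mathscr E$, and satisfy $\mathcal O_t\mathcal R_t=\Lambda_t$ exactly. Moreover,
$$\mathcal O_t-\mathcal O^*_t=(\mathcal Y_t-\mathcal O^*_t)(\mathcal I-\mathcal R_t\mathcal P_t)=O(\epsilon a(t))$$
uniformly in $t$. For small $\epsilon$, (7) shows that $\mathcal O_t$ satisfies both hypotheses of Proposition 1 in the convex set of $\mathscr A$-channels.

*Step 4: removing the time dependence.* Proposition 1 gives a clock and $\mathscr A$-channels $\mathcal O^{(i)}$ with $\mathcal O_t=\sum_i\operatorname{tr}[E_ie^{t\mathcal L_c}(\sigma_c)]\,\mathcal O^{(i)}$. Run this clock and the recorded model independently, and read them out with the fixed channel $\sum_i\mathcal O^{(i)}\otimes\operatorname{tr}[E_i\,\cdot\,]$. The result is $\mathcal O_t\mathcal R_t=\Lambda_t$. Lemma 1 finishes the proof. ∎

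## 5 Short-time models

We will twice use the following completion rule. Let $J$ be a single noise operator and $\Pi$ an orthogonal projection. Suppose that $A\Pi$ is prescribed and that the relation in (2) holds after compression by $\Pi$. With $X=A\Pi+\frac12J^\dagger J\Pi$, the operator
$$A=X-X^\dagger(\mathbb 1-\Pi)-\tfrac12J^\dagger J \tag{8}$$
extends the prescription and satisfies (2).

### 5.1 The moment conditions

**Proposition 3.** *If $\Lambda$ has a finite embedding, or an environment of either type in Corollary 1, then the moment conditions of level $w$ are feasible. Conversely, if they are feasible, some $\mathscr A$-model reproduces $\Lambda_0^{(n)}$ for all $n<w$.*

*Proof.* Purify the bath state. For a word $u$, let $V_u=u(A,J)\iota$, with values in $\bigoplus_m\mathcal H_m$. In the Hamiltonian case take $A=-iH$ and $J=0$. The moment assumption ensures that $V_u$ is defined.

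By (4), $C(t)$ is a sum of integrals of the positive matrices $|X_m^b\rangle\!\rangle\langle\!\langle X_m^b|$, where $X_m^b$ are the components of the amplitudes. Since $C(t)$ is supported on $\mathscr A$, continuity shows that these components lie in $\mathscr A$. The $V_u$ are derivatives of amplitudes, so they are $\mathscr A$-operators.

Set $M_{u,v}=\operatorname{tr}_{\rm env}(V_u\cdot V_v^\dagger)$. Then (M1) holds because the block matrix is a Gram matrix. Condition (M2) follows from (2), and (M3) from the expansion of $\mathcal L^n$.

For the converse we may assume $w\ge2$. Factoring the matrix in (M1) gives $\mathscr A$-operators $V_u:\mathcal H_S\to\mathcal H_S\otimes\mathcal H_B$, with $\mathcal H_B$ finite-dimensional and $M_{u,v}=\operatorname{tr}_B(V_u\cdot V_v^\dagger)$. Since $M_{\emptyset,\emptyset}=\mathcal I$, we may take $\iota=V_\emptyset$. Condition (M2) becomes
$$V_v^\dagger V_{\mathsf au}+V_{\mathsf av}^\dagger V_u+V_{\mathsf jv}^\dagger V_{\mathsf ju}=0,\qquad|u|,|v|<w. \tag{9}$$

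Suppose that $\xi=\sum_{|u|\le w-2}V_u\psi_u=0$. Put $\xi_{\mathsf a}=\sum V_{\mathsf au}\psi_u$ and $\xi_{\mathsf j}=\sum V_{\mathsf ju}\psi_u$. By (9),
$$\|\xi_{\mathsf j}\|^2=-2\operatorname{Re}\langle\xi,\xi_{\mathsf a}\rangle=0.$$
Using (9) again gives $V_v^\dagger\xi_{\mathsf a}=0$ for all $|v|<w$. As $\xi_{\mathsf a}$ lies in the span of the ranges of these $V_v$, it also vanishes.

Thus $AV_u=V_{\mathsf au}$ and $JV_u=V_{\mathsf ju}$ define operators on the span of the ranges of the $V_u$ with $|u|\le w-2$. Extend $J$ by zero and $A$ by (8). The resulting $\mathscr A$-model has $u(A,J)\iota=V_u$ for $|u|<w$, and (M3) gives the claim. ∎

### 5.2 Two derivatives can always be matched

The second derivative at zero of the dynamical map of a model is
$$\begin{aligned}Y\cdot\mathbb 1+\mathbb 1\cdot Y^\dagger+\operatorname{tr}_{\rm env}\big[&2(A\iota)\cdot(A\iota)^\dagger+(JJ\iota)\cdot(JJ\iota)^\dagger\\&+(AJ\iota+JA\iota)\cdot(J\iota)^\dagger+(J\iota)\cdot(AJ\iota+JA\iota)^\dagger\big],\end{aligned} \tag{10}$$
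where, by (2),
$$Y=\iota^\dagger A^2\iota=-(A\iota)^\dagger A\iota-(J\iota)^\dagger JA\iota . \tag{11}$$

**Proposition 4.** *If $\Lambda$ is analytic at $t=0$, some $\mathscr A$-model has dynamical map $\Lambda_t+O(t^3)$.*

*Proof.* By Rellich's theorem, an analytic Hermitian matrix function of a real variable has analytic eigenvalues and eigenvectors [19, Ch. II, §6]. Applied to $C(t)$, this gives
$$\Lambda_t=K_0\cdot K_0^\dagger+t\sum_k(L_k+tN_k)\cdot(L_k+tN_k)^\dagger+t^2\sum_lB_l\cdot B_l^\dagger+O(t^3).$$
All operators lie in $\mathscr A$, and $K_0(t)=\mathbb 1+tG+O(t^2)$ is analytic. By moving a fraction $t$ of the first term into the sum over $k$, we may assume that $L_0=\mathbb 1$. Trace preservation gives $G+G^\dagger+\sum_kL_k^\dagger L_k=0$.

Take a bath with orthonormal basis $e,e',f_k,g_l$. The level $e'$ will modulate the noise coherently, as in a cascaded system [20]. Define one noise operator, zero on the $f_k$ and $g_l$, by
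$$J(\psi\otimes e)=\sum_kL_k\psi\otimes f_k,\qquad J(\psi\otimes e')=\sum_k(2N_k-L_kG)\psi\otimes f_k .$$
For a Hermitian $H_1\in\mathscr A$, prescribe
$$A(\psi\otimes e)=G\psi\otimes e+\psi\otimes e'+\sum_lB_l\psi\otimes g_l,\qquad A(\psi\otimes f_k)=-i\delta_{k0}H_1\psi\otimes f_0,$$
and complete $A$ by (8).

The first derivative of this model equals $\Lambda_0'$. Also,
$$JA\iota=2\sum_kN_k\otimes f_k,\qquad AJ\iota=-iH_1\otimes f_0,\qquad JJ\iota=0.$$
By (10) and (11), its second derivative minus $\Lambda_0''$ has the form
$$Y'\cdot\mathbb 1+\mathbb 1\cdot Y'^\dagger-i[H_1,\,\cdot\,],$$
where $Y'\in\mathscr A$ does not depend on $H_1$. Both second derivatives annihilate the trace, so $Y'+Y'^\dagger=0$. The choice $H_1=-iY'$ removes the difference. ∎

### 5.3 Making room

A model that matches $w-1$ derivatives may be too noisy at order $t^w$. The excess can be removed without changing the lower orders.

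**Proposition 5.** *Let $\Lambda$ be $w$-nondegenerate and analytic at $t=0$. If some $\mathscr A$-model has dynamical map $\Lambda_t+O(t^w)$, then some $\mathscr A$-model leaves room for $\Lambda$.*

The proof is in Appendix A. It uses the following notation, which we also need in Section 6.

An *amplitude* is now any family $X=(X_m)_{m\le w}$ of $\mathscr A$-operator-valued functions of $(\tau_0,\dots,\tau_m)$, with input space $\mathcal H_S$, that are analytic at $0$. With $b$ labeling components, define
$$\langle X,Y\rangle(t)=\sum_{m\le w}\sum_b\int_{\Delta_m(t)}|X_m^b\rangle\!\rangle\langle\!\langle Y_m^b| .$$
Write $\doteq$ for equality up to $O(t^{w+1})$. By (4), the Choi matrix of a model is $\doteq\langle X,X\rangle$.

An analytic matrix function $T(t)$ on $\mathscr A$ acts on amplitudes componentwise, with $t=\sum_i\tau_i$. It satisfies $\langle TX,Y\rangle=T\langle X,Y\rangle$.

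Give the monomial $\tau^\alpha$ in sector $m$ the *weight* $m+2|\alpha|$. Call $X$ *high* if all its monomials have weight at least $w$. Monomials of weights $p$ and $p'$ contribute a multiple of $t^{(p+p')/2}$ to a bracket, and a nonzero homogeneous polynomial cannot vanish on $\Delta_m(1)$. Hence
$$X\text{ is high}\iff\langle X,X\rangle=O(t^w). \tag{12}$$

### 5.4 Proofs of the main results

*Proof of Theorem 1.* Proposition 3 gives (a)⇒(b)⇒(c). Propositions 5 and 2 give (c)⇒(d). The implication (d)⇒(a) is immediate. ∎

*Proof of Theorem 2.* For $w=3$, Proposition 4 supplies the model required in (c). The counterexample is Proposition 6 below, with $a(t)=(1-e^{-t})^4$. ∎

*Proof of Corollary 1.* Proposition 3 supplies the moment conditions required in (b). ∎

## 6 Illustrative applications and counterexamples

Below, $\Omega(\rho)=\operatorname{tr}(\rho)\mathbb 1/d$.

### 6.1 Dephasing and general linear models

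*Pure dephasing.* Let a qubit have constant populations, and let its coherence be multiplied by an exponential polynomial $\phi(t)$ with $\phi(0)=1$. On the diagonal algebra, $C(t)$ has eigenvalues $1\pm|\phi(t)|$. If $1-|\phi(t)|\ge c\min(t,1)^3$, then $\phi$ is exactly the decoherence function of a finite Lindblad model that conserves $\sigma_z$.

*Weak regularization.* Let $\Lambda$ be any dynamical map of finite linear order, possibly degenerate. Put $a(t)=\epsilon(1-e^{-t})^3$ with $0<\epsilon\le1$. By Theorem 2, $(1-a)\Lambda_t+a\Omega$ has a finite embedding. It is within $2\epsilon$ of $\Lambda_t$ in diamond norm at all times, and has the same first two derivatives at zero.

*General inputs and outputs.* Let $\Phi_t$ be channels between any two matrix algebras, with entries in $\mathscr E$ and uniformly positive definite Choi matrices on $[0,\infty)$. Proposition 1 gives $\Phi_t=\mathcal Oe^{t\mathcal L}\mathcal R$ with a finite Lindblad generator $\mathcal L$ and channels $\mathcal O,\mathcal R$. This is a semigroup with output in the sense of [2], with physical preparation and read-out.

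### 6.2 The obstruction at fourth order

Take $\mathscr A=\mathfrak B(\mathcal H_S)$ and $U(t)=e^{-it\sigma_x}e^{-it\sigma_z}$, padding the Pauli matrices with zeros if $d>2$.

**Proposition 6.** *Let $a\in\mathscr E$ take values in $[0,1]$, with $a(t)=O(t^4)$ as $t\to0$. Then*
$$\Lambda_t=(1-a(t))\,U(t)\cdot U(t)^\dagger+a(t)\,\Omega \tag{13}$$
*has finite linear order and no finite embedding.*

*Proof.* Finite linear order is clear. Suppose that a model exists, with amplitude $X$, and take $w=4$. Let $\pi(t)$ be the Hilbert–Schmidt projection onto $U(t)^\perp$. Then $\langle\pi X,\pi X\rangle\doteq\pi C\pi=O(t^4)$.

By (12), every component of $X$ is a scalar function times $U(t)$, up to terms of weight at least four. The Taylor coefficients $A\iota$, $J\iota$, $AJ\iota$, $JA\iota$ and $JJ\iota$ have weight at most three. Their components therefore lie in the commutative algebra generated by
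$$H_0=iU'(0)=\sigma_x+\sigma_z .$$
By (11), so does $Y$. Equation (10) now gives $H_0\Lambda_0''(\rho)=\Lambda_0''(H_0\rho)$, and hence $\operatorname{tr}[H_0\Lambda_0''(\rho)]=0$ for all $\rho$.

On the other hand, differentiating (13) gives
$$\Lambda_0''(\rho)=-[H_0,[H_0,\rho]]+2i[\sigma_y,\rho].$$
Since $[H_0,\sigma_y]\ne0$, this is a contradiction. ∎

Thus a finite autonomous bath that rotates the system Hamiltonian at first order in time must produce noise by third order.

The example also shows that degeneracy at a single positive time can prevent an embedding. Take (13) with
$$a(t)=(1-e^{-t})(e^{-t}-e^{-2\pi})^4 .$$
The smallest Choi eigenvalue grows linearly at zero, has a positive limit, and vanishes at no positive time except $2\pi$, where $\Lambda_{2\pi}=\mathcal I$. By Lemma 1, an embedding of $\Lambda$ would give one of $t\mapsto\Lambda_{2\pi+t}$. Proposition 6 excludes this.

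### 6.3 Degeneracy at infinity and the size of the bath

Our last example uses nonnegative trigonometric polynomials that are not sums of squares, a phenomenon going back at least to [21]. The Motzkin form
$$\mathsf m(x,y,z)=x^4y^2+x^2y^4+z^6-3x^2y^2z^2$$
is nonnegative and is not a sum of squares of polynomials [22].

Let $f(\theta)=\mathsf m(\sin\theta_1,\sin\theta_2,\sin\theta_3)/12$, so that $0\le f\le1/4$. Fix $\omega\in\mathbb R^3$ with rationally independent entries. For $0\le\delta\le1/4$, put $p(t)=\delta+e^{-t}/4+f(t\omega)$, and define the qubit evolution
$$\Lambda^\delta_t(\rho)=e^{-t}\rho+(1-e^{-t})\operatorname{tr}(\rho)\operatorname{diag}\big(p(t),1-p(t)\big).$$
These maps have linear models of one fixed size, and their Choi matrices are positive definite at every $t>0$.

**Proposition 7.** *For $\delta>0$, the map $\Lambda^\delta$ has a finite embedding, but the least bath dimension tends to infinity as $\delta\to0$. For $\delta=0$, it has none.*

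*Proof.* Existence for $\delta>0$ follows from Theorem 2.

For any finite-dimensional Lindblad generator and state $\rho$, there are a Hermitian $H$ and a state $\rho_\infty$ such that $e^{t\mathcal L}(\rho)-e^{-itH}\rho_\infty e^{itH}\to0$ [23, 24]. Apply this to an embedding of total dimension $n$, and compare the nondecaying parts of the first population. We obtain
$$\delta+f(t\omega)=\sum_{j,k\le n}Q_{jk}\,e^{i(\varepsilon_k-\varepsilon_j)t}.$$
Here $\varepsilon_j$ are the eigenvalues of $H$, and $Q\ge0$ by the Schur product theorem.

The terms with $\varepsilon_k-\varepsilon_j\notin\mathbb Z^3\cdot\omega$ cancel. Deleting them leaves diagonal blocks of $Q$, and so preserves positivity. After shifting frequencies within blocks and merging equal ones, we have
$$\delta+f(\theta)=\sum_{j,k}Q_{jk}\,e^{i(\alpha_k-\alpha_j)\cdot\theta},$$
with $Q\ge0$ and at most $n$ distinct $\alpha_j\in\mathbb Z^3$. Averaging over $\theta$ gives $\operatorname{tr}Q\le1/2$.

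Suppose that $n$ stays bounded along a sequence $\delta\to0$, possibly the constant sequence $0$. Pass to a subsequence on which $Q$ converges and each $\alpha_k-\alpha_j$ is either constant or tends to infinity. Having a constant difference is an equivalence relation on the indices.

Comparing Fourier coefficients shows that the corresponding diagonal blocks of the limit represent $f$. Hence $f$ is a sum of squared moduli of trigonometric polynomials. The lowest-order Taylor terms at $\theta=0$ then express $\mathsf m$ as a sum of squares, which is impossible. ∎

## 7 Conclusions and outlook

For nondegenerate dynamical maps, the difference between having a finite linear model and having a finite Lindblad embedding is a semidefinite condition at the initial time. The condition is automatic up to exponent three. It also holds for the infinite environments of Corollary 1, which can therefore be reduced exactly to finite ones whenever a finite linear reduction exists.

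Three questions remain open here.

(i) We have not classified degenerate dynamics. Section 6 shows that additional obstructions arise both at finite times and at infinity.

(ii) Our embeddings are not minimal, and we give no quantitative bound on their size. By Proposition 7, such a bound must involve more than the sizes of the system and of the linear model.

(iii) The embeddings reproduce $\Lambda_t$, but need not reproduce the statistics of intermediate interventions. Their noise operators may also act jointly on the system and the bath. It would be useful to know which conclusions survive when multi-time data or locality constraints are imposed.

## Appendix A. Proof of Proposition 5

All estimates are for small $t>0$. Let $C^0=C+O(t^w)$ be the Choi matrix of the given model. Choose $c>0$ with $C\ge3ct^w$, and put $K(t)=\iota^\dagger e^{tA}\iota$.

We modify the amplitudes of the model so that their Choi matrix is $C-ct^w$. We then attach a fast auxiliary system, which allows us to implement the modification by a fixed isometry, up to a harmless error.

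**Step 1: isolating the component $K$.** We claim that we may assume
$$C'\equiv C-2ct^w\ \ge\ |K\rangle\!\rangle\langle\!\langle K| . \tag{14}$$
The matrix $R=C^0-|K\rangle\!\rangle\langle\!\langle K|$ is positive by (4), and it is $O(t)$. Since $C'\ge ct^w$, we have $R\le\kappa C'$ for some constant $\kappa$. Therefore $RC'^{-1}R\le\kappa R$.

Put $k=|K\rangle\!\rangle/\langle\!\langle K|K\rangle\!\rangle$. Then $C'k=|K\rangle\!\rangle+r$, where $r=Rk+O(t^w)$. Thus $r=O(t)$ and $r^\dagger C'^{-1}r=O(t)$. It follows that
$$\langle\!\langle K|C'^{-1}|K\rangle\!\rangle=k^\dagger C'k-2\operatorname{Re}k^\dagger r+r^\dagger C'^{-1}r=1+O(t)\le e^{\gamma t}$$
for some $\gamma>0$. Adding the noise operator $\sqrt\gamma\,\mathbb 1$ leaves $C^0$ unchanged and multiplies $K$ by $e^{-\gamma t/2}$. This proves the claim.

**Step 2: modifying the other components.** Define
$$\Gamma=C^0-|K\rangle\!\rangle\langle\!\langle K|+t^w,\qquad\tilde\Gamma=C-ct^w-|K\rangle\!\rangle\langle\!\langle K| .$$
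Both are bounded below by a positive multiple of $t^w$, the second by (14). Their difference is $O(t^w)$.

Hence the meromorphic matrix function $\tilde\Gamma\Gamma^{-1}$ and its inverse are bounded, and so both are analytic at $0$. The spectrum of $\tilde\Gamma\Gamma^{-1}$ is positive, including at $t=0$. Its principal square root $T$ is therefore analytic at $0$, and
$$T\Gamma T^\dagger=\tilde\Gamma,\qquad(T-1)\Gamma=(T+1)^{-1}(\tilde\Gamma-\Gamma)=O(t^w).$$

Write the amplitude of the model as $K\oplus Z$, where $K$ is the component along $e$ in sector $0$. Then $\langle Z,Z\rangle\doteq\Gamma-t^w$, and all monomials of $Z$ have weight at least one.

Let $Z'$ be a constant amplitude in sector $w$, with values in a new orthogonal summand of the environment, such that $\langle Z',Z'\rangle=t^w$. Put $\eta=T(Z+Z')-Z$. Then
$$\langle Z+\eta,Z+\eta\rangle\doteq\tilde\Gamma,\qquad\langle\eta,Z\rangle=O(t^w),\qquad\langle\eta,\eta\rangle=O(t^w). \tag{15}$$
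In particular, $\eta$ is high.

**Step 3: attaching a fast auxiliary system.** Let $h$ be Hermitian on $\mathbb C^{w+1}$, with a cyclic unit vector $f$, and let $\lambda$ be large. The auxiliary space is $\bigoplus_{m=0}^{w+1}(\mathbb C^{w+1})^{\otimes(m+1)}$, with initial vector $f$.

On each summand $m\le w$, the Hamiltonian is $\lambda h$ on the last factor, and the noise operator is $\xi\mapsto\sqrt\lambda\,\xi\otimes f$. Both vanish on the last summand. The amplitude of this system is
$$F_m(\tau)=\lambda^{m/2}\bigotimes_{i=0}^m e^{-\lambda\tau_i(ih+1/2)}f,\qquad m\le w.$$
In each sector, its Taylor coefficients of degree at most $w$ are linearly independent. A coefficient of weight $p$ is proportional to $\lambda^{p/2}$.

For an amplitude $X$, define $X*F$ as follows. In sector $m$, take the direct sum over all ways of assigning the $m$ jump times to $X$ or to $F$. Each summand is the tensor product of the two amplitudes, evaluated at their own waiting times.

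Weights add under this product. Interleaving the two sets of jump times gives $\langle X*F,Y*F\rangle\doteq\langle X,Y\rangle$, because the auxiliary evolution preserves trace.

Attach the auxiliary system to the bath without coupling. The new model has amplitude $(K\oplus Z)*F$. Put $b=K*F$, and from now on write $Z,\eta$ for $Z*F,\eta*F$. Relations (15) still hold. Also $\langle b,b\rangle\doteq|K\rangle\!\rangle\langle\!\langle K|$, and every component of $b$ is a scalar function times $K(t)$. We discard Taylor terms of degree greater than $w$, which changes brackets only by $O(t^{w+1})$.

Work in a fixed sector. Let $\mathcal K$ be the span of the ranges of the Taylor coefficients $b_\alpha$ of $b$. If every coefficient of weight $p$ is divided by $\lambda^{p/2}$, then as $\lambda\to\infty$:

- the coefficients of $b$ converge to those of $\mathbb 1\otimes F_m|_{\lambda=1}$;
- the coefficients of $Z$ are $O(\lambda^{-1/2})$, since its original factor has weight at least one;
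- the coefficients of $\eta$ are $O(\lambda^{-w/2})$, since its original factor is high.

By linear independence, the rescaled map $(\psi_\alpha)\mapsto\sum_\alpha b_\alpha\psi_\alpha$ is bounded below uniformly for large $\lambda$. There are therefore unique linear maps $P,D$ defined on $\mathcal K$ such that
$$Pb=Z,\qquad Db=\eta,\qquad\|P\|=O(\lambda^{-1/2}),\qquad\|D\|=O(\lambda^{-w/2}).$$
The space $\mathcal K$ is invariant under $\mathscr A'$, and $P,D$ intertwine its action.

**Step 4: an isometry that makes the modification.** Let $\Pi_1$ project onto the span of the ranges of the $b_\alpha$ of weight less than $w$. Let $\Pi_2$ project onto its orthogonal complement in $\mathcal K$. Then $D\Pi_1=0$, and $\Pi_2b$ is high.

On $\mathcal K$, put
$$G=\mathbb 1+P^\dagger P-(P+D)^\dagger(P+D)=\mathbb 1+O(\lambda^{-(w+1)/2}).$$
Its blocks satisfy $G_{11}=\mathbb 1$ and $G_{12}=-\Pi_1P^\dagger D\Pi_2$. For large $\lambda$, define
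$$Q=\begin{pmatrix}\mathbb 1&G_{12}\\0&(G_{22}-G_{21}G_{12})^{1/2}\end{pmatrix}=\mathbb 1+O(\lambda^{-(w+1)/2}).$$
Since $Q^\dagger Q=G$, the map
$$\xi\oplus P\xi\ \longmapsto\ Q\xi\oplus(P+D)\xi,\qquad\xi\in\mathcal K,$$
is isometric. Extend it to an isometric $\mathscr A$-operator on the whole sector by sending the orthogonal complement of its domain into an additional copy of the sector.

Take the recorded model of depth $w+1$. At read-out, measure the sector, apply this isometry if $m\le w$, and trace out the environment. The amplitude $b\oplus Z$ becomes $Qb\oplus(Z+\eta)$. With $\beta=(Q-\mathbb 1)b$, the resulting channels $\Lambda^1_t$ satisfy
$$C[\Lambda^1_t]\doteq C-ct^w+\langle\beta,b\rangle+\langle b,\beta\rangle+\langle\beta,\beta\rangle. \tag{16}$$

**Step 5: estimating the error.** The amplitude $\beta=(Q-\mathbb 1)\Pi_2b$ is high. Its coefficients of weight $w$ are $O(\lambda^{-(w+1)/2}\lambda^{w/2})=O(\lambda^{-1/2})$. Hence
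$$\langle\beta,\beta\rangle\doteq t^wE_\lambda,\qquad\|E_\lambda\|=O(1/\lambda).$$

By the form of $b$, we have $\langle\beta,b\rangle\doteq|Y(t)\rangle\!\rangle\langle\!\langle K(t)|$ for some analytic $Y(t)\in\mathscr A$. Applying the linear map $|X\rangle\!\rangle\langle\!\langle X'|\mapsto X'^\dagger X$ gives
$$K^\dagger Y\doteq\sum_m\int_{\Delta_m(t)}b^\dagger\beta .$$
Since $\Pi_1\beta=-\Pi_1P^\dagger\eta$, the integrand is
$$b^\dagger\beta=-Z^\dagger\eta+(P\Pi_2b)^\dagger\eta+(\Pi_2b)^\dagger\beta .$$
The first term contributes $O(t^w)$, by the second relation in (15). The other two are products of high amplitudes, and also contribute $O(t^w)$. As $K(0)=\mathbb 1$, we conclude that $Y(t)\doteq t^wY_0$ for some $Y_0\in\mathscr A$.

Equation (16) now reads
$$C[\Lambda_t-\Lambda^1_t]\doteq t^w\Big(c-|Y_0\rangle\!\rangle\langle\!\langle\mathbb 1|-|\mathbb 1\rangle\!\rangle\langle\!\langle Y_0|-E_\lambda\Big).$$
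On the traceless elements of $\mathscr A$, the matrix in parentheses compresses to $c+O(1/\lambda)$, which is positive definite for large $\lambda$. Also $\Lambda^1_0=\mathcal I$, so Lemma 1 shows that $\Lambda^1$ comes from an $\mathscr A$-model. This model leaves room for $\Lambda$. ∎

## References

[1] Y. Tanimura, J. Chem. Phys. **153**, 020901 (2020).

[2] T. Grigoletto, Y. Tao, F. Ticozzi and L. Viola, *Exact model reduction for continuous-time open quantum dynamics*, arXiv:2412.05102.

[3] C. A. O'Cinneide, *Characterization of phase-type distributions*, Stochastic Models **6**, 1 (1990).

[4] L. Farina, *On the existence of a positive realization*, Systems Control Lett. **28**, 219 (1996).

[5] A. Monràs and A. Winter, J. Math. Phys. **57**, 015219 (2016).

[6] M. Fanizza, J. Lumbreras and A. Winter, *Quantum theory in finite dimension cannot explain every general process with finite memory*, arXiv:2209.11225.

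[7] A. A. Budini, *Markovian embedding of non-Markovian quantum collisional models*, arXiv:1309.0122.

[8] B. M. Garraway, Phys. Rev. A **55**, 2290 (1997).

[9] D. Tamascelli, A. Smirne, S. F. Huelga and M. B. Plenio, Phys. Rev. Lett. **120**, 030402 (2018).

[10] A. Smirne and B. Vacchini, *Generalized GKLS embedding of non-Markovian dynamics via pseudomodes*, arXiv:2612.25403.

[11] T. Yuge, *Spectral zeros and the network geometry of coupled Lindblad pseudomodes*, arXiv:2612.50405.

[12] B. Dive, F. Mintert and D. Burgarth, Phys. Rev. A **92**, 032111 (2015).

[13] F. vom Ende, *Finite-dimensional Stinespring curves can approximate any dynamics*, arXiv:2306.03667.

[14] T. Grigoletto, A. Sarlette, F. Ticozzi and L. Viola, *Approximate reduced Lindblad dynamics via algebraic and adiabatic methods*, arXiv:2603.11982.

[15] M. I. Khan, *Autonomous Lindblad realizability of nonunitary linear dynamics with a Carleman lattice Boltzmann application*, arXiv:2608.09808.

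[16] M. Navascués, S. Pironio and A. Acín, New J. Phys. **10**, 073013 (2008).

[17] A. Aloy, T. D. Galley, C. L. Jones, S. L. Ludescher and M. P. Müller, *Spin-bounded correlations: rotation boxes within and beyond quantum theory*, arXiv:2312.09278.

[18] S. Attal and Y. Pautrat, Ann. Henri Poincaré **7**, 59 (2006).

[19] T. Kato, *Perturbation Theory for Linear Operators*, 2nd ed. (Springer, 1976).

[20] C. W. Gardiner, Phys. Rev. Lett. **70**, 2269 (1993); H. J. Carmichael, Phys. Rev. Lett. **70**, 2273 (1993).

[21] W. Rudin, *The extension problem for positive-definite functions*, Illinois J. Math. **7**, 532 (1963).

[22] T. S. Motzkin, *The arithmetic-geometric inequality*, in *Inequalities* (Academic Press, 1967), p. 205.

[23] B. Baumgartner and H. Narnhofer, J. Phys. A **41**, 395303 (2008).

[24] V. V. Albert and L. Jiang, Phys. Rev. A **89**, 022118 (2014).
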